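# A Constant Eigengap Suffices for Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of clusters in spectral clustering is usually read off a gap in the Laplacian spectrum. However, known guarantees either assume that $k$ good clusters exist, or need a gap that grows with $k$. We prove that a large constant ratio $\lambda_{k+1}/\lambda_k$ by itself forces $k$ clusters. There are $k$ disjoint sets of conductance $O(\lambda_k/\sqrt{\lambda_{k+1}})$ whose indicator vectors span the bottom eigenspace up to squared operator-norm error $O(\lambda_k/\lambda_{k+1})$. Both bounds are optimal, and neither depends on $k$ or on the cluster sizes. The sets can be found in nearly-linear time for every $k$. We also show that $2$ is the critical ratio: every fixed ratio above $2$ forces $\Omega(k)$ disjoint sets of conductance $O(\sqrt{\lambda_k})$, and no ratio below $2$ does.

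## 1 Introduction

Spectral clustering (Ng et al., 2001; Von Luxburg, 2007) is among the most widely used methods for partitioning a graph. Let $0=\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the normalized Laplacian. In practice the method is applied as follows:

1. Choose an index $k$ at which $\lambda_{k+1}$ is much larger than $\lambda_k$.
2. Embed the vertices with the bottom $k$ eigenvectors, and group the embedded points.

Two lines of work seek to justify this. The first assumes that the graph has $k$ clusters of conductance much smaller than $\lambda_{k+1}$. It deduces that their indicator vectors nearly span the bottom eigenspace, and then recovers them (Peng et al., 2017; Sinop, 2016; Macgregor & Sun, 2022). The second assumes only information on the eigenvalues, and proves that sparse cuts exist, with losses that grow with $k$ (Lee et al., 2014; Kwok et al., 2013).

The Nyström algorithm of Anonymous (2027), which is our starting point, shows the distance between the two. Its filtering step depends only on the eigenvalues. Its sampling step works because the eigenspace is close in operator norm to a span of indicator vectors, and this closeness comes from the assumed clusters. We ask whether that assumption is needed:

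*Does a constant gap between two consecutive eigenvalues already force $k$ clusters, and can they be found in time independent of $k$?*

We prove that both answers are yes (Theorem 3.1). This is a converse to the structure theorem of the first line of work. Under a constant gap, it also removes all dependence on $k$ from the inequalities of the second. A few eigenvalues inside the gap cost only proportionally many clusters (Theorem 3.2), and linearly many sparse cuts appear as soon as the ratio exceeds $2$ (Theorem 3.3).

The main idea is to square the spectral embedding. The normalized tensor square has at most twice the energy of the embedding, so a gap larger than $2$ forces part of it back into the bottom eigenspace. Under a large gap almost all of it returns. This is possible only if the embedded points concentrate around about $k$ directions.

### 1.1 Related Work

Peng et al. (2017) introduce the ratio $\Upsilon(k)$ of $\lambda_{k+1}$ to the $k$-way expansion. For $\Upsilon(k)$ above a constant, Sinop (2016) recovers each cluster with relative error $O(\Upsilon(k)^{-1/2})$ in polynomial time. Macgregor & Sun (2022) bound the total misclassified volume by $O(\mathrm{vol}(G)/\Upsilon(k))$ for almost-balanced clusters. Macgregor (2023) gives a faster algorithm under a logarithmic gap. Anonymous (2027) retains the constant gap and takes $O(k^4n+k^2m\log n+k^6)$ time when $\lambda_{k+1}=\Omega(1)$. All these results assume that the clusters exist.

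Without that assumption, Lee et al. (2014) and Louis et al. (2012) find $\Omega(k)$ disjoint sets of conductance $O(\sqrt{\lambda_k\log k})$, and Li (2026) obtains this bound for exactly $k$ sets. Lee et al. also remove the logarithm, for a fraction of the $k$ sets, under an eigenvalue ratio of order $\log^2k$. Kwok et al. (2013) give $k$ sets of conductance $\mathrm{poly}(k)\,\lambda_k/\sqrt{\lambda_{k+1}}$. Oveis Gharan & Trevisan (2014) partition a graph into expanders when $\lambda_{k+1}=\Omega(k^2\sqrt{\lambda_k})$, and Sun et al. (2026) give nearly-linear time algorithms under a gap between consecutive expansion constants. Davies (1982) derives metastable regions from small eigenvalues, with errors depending on their number.

Our proofs borrow several devices:

- Normalized tensor powers appear in the rounding of unique games (Arora et al., 2008).
- Projecting out the clusters already found is used by Sinop (2016), and control of the Gram matrices of pieces by Li (2026).
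- Angular localization is from Lee et al. (2014), and random-order ball growing from Calinescu et al. (2004).
- The last phase of the algorithm combines harmonic label propagation (Zhu et al., 2003) with the binary labelling of Li & Panigrahi (2020).
- Section 5 uses the random-walk decay argument of Arora et al. (2010) and min-hash sampling (Broder, 1997).

## 2 Preliminaries

### 2.1 Notation

Let $G=(V,E,w)$ be an undirected weighted graph with $n$ vertices, $m$ edges and positive degrees $d(u)=\sum_vw(u,v)$. Loops are allowed. For nonempty $S\subseteq V$, let $\chi_S$ be its indicator, and let
$$\mathrm{vol}(S)\triangleq\sum_{u\in S}d(u),\qquad \Phi_G(S)\triangleq \frac{w(S,V\setminus S)}{\mathrm{vol}(S)}.$$

Functions on $V$ carry the inner product $\langle x,y\rangle\triangleq\sum_ud(u)x(u)y(u)$, and their norms and projections refer to it. Let $D$ and $A$ be the degree and adjacency matrices. The operator $\mathcal L_G\triangleq I-D^{-1}A$ is self-adjoint, and $x\mapsto D^{1/2}x$ identifies it with the normalized Laplacian. The energy of $x$ is
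$$\mathcal E_G(x)\triangleq\langle x,\mathcal L_Gx\rangle=\sum_{\{u,v\}}w(u,v)(x(u)-x(v))^2 .$$
The energy of a vector-valued function is the sum over its coordinates. We write $M_S$ for the compression of an operator $M$ to the functions supported on $S$. For nonzero vectors we write $\bar a=a/\|a\|$. The triangle inequality gives
$$\|b\|\cdot\|\bar a-\bar b\|\le2\|a-b\|.\tag{1}$$

All implied constants are universal, and $\tilde O$ hides powers of $\log n$. Running times count arithmetic operations and assume weights in $[1,n^{O(1)}]$. The existence statements hold for all weights.

### 2.2 Spectral Clustering

Let $f_1,\dots,f_n$ be orthonormal eigenfunctions of $\mathcal L_G$ for $\lambda_1,\dots,\lambda_n$. Let $F(u)\triangleq(f_1(u),\dots,f_k(u))$, and let $P$ be the projection onto the span of $f_1,\dots,f_k$. For a family $\mathcal A$ of disjoint sets, $Q_{\mathcal A}$ is the projection onto the span of their indicators. Projections of equal rank satisfy $\|P-Q\|=\|(I-P)Q\|$.

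Let $\rho_G(k)$ be the minimum of $\max_i\Phi_G(S_i)$ over $k$ disjoint nonempty sets. It is at most the corresponding minimum over partitions. Define
$$\Upsilon(k)\triangleq\lambda_{k+1}/\rho_G(k),\qquad\Gamma(k)\triangleq\lambda_{k+1}/\lambda_k .$$

**Lemma 2.1** (Cheeger sweep; see Lee et al., 2014). *For every $x\ne0$, some nonempty set $\{u:x(u)^2>t\}$ with $t\ge0$ has conductance at most $\sqrt{2\mathcal E_G(x)/\|x\|^2}$.*

**Lemma 2.2** (Sinop, 2016; Anonymous, 2027). *If $S_1,\dots,S_r$ are disjoint and have conductance at most $\phi$, then $\mathcal E_G(x)\le2\phi\|x\|^2$ for all $x$ in the span of their indicators.*

This follows by applying $(a-b)^2\le2a^2+2b^2$ to each boundary edge. In particular $\lambda_k\le2\rho_G(k)$, so $\Gamma(k)\ge\Upsilon(k)/2$.

### 2.3 The Resolvent Graph

For $\tau>0$, the operator $\tau(\mathcal L_G+\tau I)^{-1}$ is self-adjoint, has nonnegative entries, and fixes the constants. Hence
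$$\mathcal L_{G_\tau}\triangleq\mathcal L_G(\mathcal L_G+\tau I)^{-1}$$
is the Laplacian of a graph $G_\tau$ with degrees $d$. It has eigenfunctions $f_j$ and eigenvalues $\lambda_j/(\lambda_j+\tau)$. Therefore
$$\mathcal E_{G_\tau}(x)\le\min\{\|x\|^2,\ \mathcal E_G(x)/\tau\}.\tag{2}$$

### 2.4 Algorithmic Tools

We use four known tools, each of which succeeds with high probability.

- A symmetric diagonally dominant system with $O(m)$ nonzeros can be solved to error $n^{-O(1)}$ in $\tilde O(m)$ time (Spielman & Teng, 2014).
- For constant $\epsilon$, any Schur complement of a Laplacian can be approximated in $\tilde O(m)$ time, within $e^{\pm\epsilon}$ in the Loewner order, by a Laplacian with $\tilde O(n)$ edges (Durfee et al., 2017).
- For $0\preceq M\preceq I$, the power method uses $\tilde O(1)$ products with $M$ to find a vector whose Rayleigh quotient is within any fixed additive constant of $\|M\|$.
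- A Gaussian projection to $O(\log n)$ dimensions preserves the norms and pairwise distances of $n$ vectors within any fixed relative error (Johnson & Lindenstrauss, 1984).

**Lemma 2.3.** *For constant $\delta\in(0,1)$ and any $\tau>0$, one can compute in $\tilde O(m)$ time, with high probability, a graph $K$ with degrees $d$ and $\tilde O(n)$ edges such that $(1-\delta)\mathcal L_{G_\tau}\preceq\mathcal L_K\preceq\mathcal L_{G_\tau}$.*

## 3 Algorithm

This section states our results and the algorithm behind the first two. Throughout, $C$ is a sufficiently large universal constant.

**Theorem 3.1** (Main Result). *Let $G$ be a graph with $\lambda_{k+1}>0$ and $\lambda_{k+1}\ge C\lambda_k$. Then there is a family $\mathcal A$ of disjoint nonempty sets $A_1,\dots,A_k$ such that:*

1. *$\|P-Q_{\mathcal A}\|^2=O(\lambda_k/\lambda_{k+1})$.*
2. *$\Phi_G(A_i)=O(\lambda_k/\sqrt{\lambda_{k+1}})$ for every $i$.*
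3. *If $S_1,\dots,S_k$ are any disjoint sets of conductance at most $\phi\le\lambda_{k+1}/C$, then after relabelling $\mathrm{vol}(A_i\triangle S_i)=O(\phi/\lambda_{k+1})\,\mathrm{vol}(S_i)$ for every $i$.*

*Given $G$ and $k$, a randomized algorithm finds $\mathcal A$ with high probability in $\tilde O(m)$ time.*

The next two results allow $s\ge0$ eigenvalues inside the gap.

**Theorem 3.2.** *If $\lambda_{k+s+1}\ge C\lambda_k$, then $G$ has at least $k-Cs$ disjoint sets of conductance $O(\sqrt{\lambda_k})$.*

**Theorem 3.3** (The critical ratio is 2). *Let $\varepsilon\in(0,1]$ and $N=k+s$. If $\lambda_{N+1}\ge(2+\varepsilon)\lambda_k$, then*
$$\rho_G\left(\left\lceil\frac{\varepsilon^2k^2}{2000N}\right\rceil\right)=O\left(\sqrt{\lambda_k\log\frac{2N}{\varepsilon k}}\right).$$
*On the other hand, for every $k\ge3$ there is a graph with $\Gamma(k)=2-1/\ln k$ and $\rho_G(\lceil\sqrt k\rceil)\ge\frac15\sqrt{\lambda_k\ln k}$.*

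### 3.1 Description of the Algorithm

Fix $\theta=1/100$, $\eta=10^{-5}$, and a sufficiently small constant $\delta>0$. The constant $C$ is chosen after $\delta$. For a scale $\tau$, let $K$ be the graph of Lemma 2.3, with weights $w_K$. Let $T\triangleq I-\mathcal L_K$, so that $0\preceq T\preceq I$.

A nonempty set $S$ is a *cell* if $\Phi_K(S)\le1/100$ and, for every function $x$,
$$\sum_{u\in S}d(u)(x(u)-x_S)^2\le20\sum_{\{u,v\}\subseteq S}w_K(u,v)(x(u)-x(v))^2.\tag{3}$$
Here $x_S$ is the degree-weighted mean of $x$ on $S$. Let $\mathcal L_{K[S]}$ be the operator on $S$ whose quadratic form is the sum on the right. Then (3) says that $|S|=1$ or $\lambda_2(\mathcal L_{K[S]})\ge1/20$.

**FindCells$(\tau)$.** This procedure maintains disjoint cells $C_1,\dots,C_r$, starting with none. Let $U$ be their union, $Q$ the projection onto the span of their indicators, and $T'\triangleq(I-Q)T(I-Q)$. Fix a polynomial $\varphi:[0,1]\to[0,1]$ of degree $O(\log n)$ with
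$$\varphi^2\ge1-\delta\ \text{ on }[1-\delta,1],\qquad\varphi^2\le\delta/n\ \text{ on }[0,1-2\delta].$$
By Hoeffding's inequality, $\varphi(x)=\Pr[\mathrm{Bin}(\ell,x)\ge(1-3\delta/2)\ell]$ works for some $\ell=O(\log n)$. The procedure runs $O(\log n)$ rounds of four steps.

1. *Embedding.* Let $R\triangleq(I-Q)\varphi(T')$ and $X(u)\triangleq R\chi_{\{u\}}/d(u)$, so that $\langle X(u),y\rangle=(Ry)(u)$. Define
$$\mu(u)\triangleq d(u)\|X(u)\|^2,\qquad \mathrm{dist}(u,v)\triangleq\|\bar X(u)-\bar X(v)\|.$$
Apply $R$ to $O(\log n)$ Gaussian vectors. This gives estimates of $\mu$ within a factor $2$, and of $\mathrm{dist}$ within $\pm\theta$.
2. *Importance sampling.* Mark the vertices outside $U$ with $\mu>0$ as free. Order them by independent exponential clocks whose rates are the estimates of $\mu$. When a vertex $u$ is still free at its turn, form a *piece* with centre $u$. It consists of the vertices reachable from $u$ in $K$ along free vertices at estimated distance at most $5\theta$ from $u$. These vertices cease to be free.
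3. *Sweeping and trimming.* In each piece $Y$, run the power method on $T_Y$ with error $\eta$. Let $S$ be the sweep set of the resulting vector with the least $\Phi_K$. While some $v\in S$ has $w_K(v,V\setminus S)>2d(v)/3$, delete $v$ from $S$.
4. *Testing.* Discard $S$ if it is empty or $\Phi_K(S)>1/100$. If $|S|>1$, estimate $\lambda_2(\mathcal L_{K[S]})$ within $1/20$, and discard $S$ if the estimate is below $1/10$. Add the remaining sets as cells.

**The main algorithm.** If $G$ has $k$ connected components, return them. Otherwise $\lambda_k>0$, and the algorithm has three steps.

1. *Choice of scale.* Run FindCells$(2^{-j})$ for $0\le j\le O(\log n)$. Keep the largest scale $\tau$ that yields exactly $k$ cells and for which an estimate of $\|T'\|$, accurate within $1/4$, is at most $1/4$.
2. *Label propagation.* Define $g_1,\dots,g_k$ implicitly by
$$\mathcal L_Gg_i+\tau\chi_Ug_i=\tau\chi_{C_i}.\tag{4}$$
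Draw random unit vectors $\omega_1,\dots,\omega_k\in\mathbb R^{O(\log n)}$, so that with high probability $|\langle\omega_i,\omega_j\rangle|\le1/100$ for $i\neq j$. Compute $\sum_jg_j\omega_j$ with one linear solve per coordinate. For each bit position $b$, also compute the sum of the $g_j$ over the indices $j$ whose $b$-th bit is $1$.
3. *Rounding.* Let $i(v)$ be the integer whose $b$-th bit is $1$ exactly when the $b$-th sum exceeds $1/2$ at $v$. Put $\hat g_i\triangleq\langle\omega_i,\sum_jg_j\omega_j\rangle$. Among the sets
$$A_i(t)\triangleq\{v:i(v)=i,\ \hat g_i(v)>t\},\qquad t\in[0.6,0.7],$$
return as $A_i$ one with the least cut value in $G$.

### 3.2 Further Discussion

**Comparison with $\Upsilon(k)$.** Since $\Gamma(k)\ge\Upsilon(k)/2$, Theorem 3.1 applies whenever $\Upsilon(k)$ is a large constant. Part 1, applied to the constant function, shows that the unassigned vertices have volume $O(\mathrm{vol}(G)/\Gamma(k))$. Assigning them arbitrarily and using Part 3 gives a partition with misclassified volume $O(\mathrm{vol}(G)/\Upsilon(k))$. This is the guarantee of Anonymous (2027), now without the balance assumption and in $\tilde O(m)$ time.

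Our hypothesis is strictly weaker. Take a path of length $\ell$ with loops of weight $\ell^{3/2}$ at both ends. Then $\lambda_2=O(\ell^{-5/2})$, $\lambda_3=\Theta(\ell^{-2})$ and $\rho_G(2)=\Theta(\ell^{-3/2})$. Thus $\Gamma(2)\to\infty$ while $\Upsilon(2)\to0$.

**Optimality.** Parts 1 and 2 are tight for every $k\ge2$. Moreover, Part 1 is false if the sets are required to cover $V$. Appendix A gives one example that shows all three facts.

**Limitations.** The constant $C$ is large, and we make no claim about practical speed. For ratios between $2$ and $C$ we obtain linearly many sets. Whether exactly $k$ sets of conductance $O_\varepsilon(\sqrt{\lambda_k})$ exist at ratio $2+\varepsilon$ remains open.

## 4 Approximation Guarantee of the Algorithm

This section proves Theorem 3.1 from a sequence of lemmas. Their proofs, and that of Theorem 3.2, are in Appendix B.

### 4.1 Squaring the Embedding

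Call a vector-valued function $X$ on $V$ *sub-isotropic* if $\sum_vd(v)\langle X(v),y\rangle^2\le\|y\|^2$ for all $y$. Both $F$ and the embedding in FindCells are sub-isotropic. Write $\mu(u)=d(u)\|X(u)\|^2$ and $c_{uv}\triangleq\langle\bar X(u),\bar X(v)\rangle$. Vertices with $X(u)=0$ are omitted from expressions involving directions. Taking $y=\bar X(u)$ gives
$$\sum_v\mu(v)c_{uv}^2\le1.\tag{5}$$
Let $\mathrm{Ball}(u,t)\triangleq\{v:\mathrm{dist}(u,v)\le t\}$. Since $c_{uv}=1-\mathrm{dist}(u,v)^2/2$, every ball of radius at most $1/2$ has $\mu$-mass at most $2$.

**Lemma 4.1** (Squaring). *Let $X$ be sub-isotropic, and let $Z(u)\triangleq\|X(u)\|\,\bar X(u)\otimes\bar X(u)$, with $Z(u)=0$ if $X(u)=0$. Define*
$$(By)(u)\triangleq\sum_vd(v)\langle Z(u),Z(v)\rangle y(v).$$
*Then $B$ has nonnegative entries, $0\preceq B\preceq I$, and $\mathrm{tr}B=\mu(V)$. For every graph $K$ with degrees $d$,*
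$$\mathrm{tr}(\mathcal L_KB)=\mathcal E_K(Z)\le2\mathcal E_K(X).$$

### 4.2 Counting the Cells

In this subsection we assume
$$\lambda_k\le\delta\tau,\qquad\lambda_{k+s+1}\ge\tau/\delta.\tag{6}$$
When $r$ cells have been found, let $p\triangleq k+s-r$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $T'$ on the range of $I-Q$. The first lemma shows that the gap survives, however many cells are projected out.

**Lemma 4.2.** *We have $p\ge0$. Moreover, $\sigma_j\ge1-\delta$ for $j\le p-s$, and $\sigma_j\le1/20$ for $j>p$.*

The next lemma is the central step. Call $u$ *heavy* if $\mu(\mathrm{Ball}(u,\theta))\ge1/2$.

**Lemma 4.3** (Concentration). *If $p>s/\delta$, then $\mathcal E_K(X)\le3\delta p$, $\mu(U)\le60\delta p$, and the heavy vertices have $\mu$-mass at least $p/2$.*

**Lemma 4.4** (Progress). *If $p>s/\delta$, then one round adds at least $p/1000$ cells in expectation.*

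By Lemma 4.4, the expectation of $p\cdot\mathbf 1[p>s/\delta]$ shrinks by a factor $0.999$ in each round. This quantity is an integer and starts at most $n$. Markov's inequality gives the following.

**Corollary 4.5.** *Under (6), with high probability FindCells returns $r$ cells, where $k+s-s/\delta\le r\le k+s$.*

### 4.3 From Cells to Clusters

Now assume the hypothesis of Theorem 3.1, and write $\Gamma=\Gamma(k)$. The cells approximate the eigenspace to constant accuracy.

**Lemma 4.6.** *The chosen scale satisfies $\delta\lambda_{k+1}/2\le\tau\le\lambda_{k+1}$. Moreover, $\|P-Q\|^2\le1/20$, and every $x$ satisfies*
$$\|(I-P)x\|^2\le2\mathcal E_{G_\tau}(x).\tag{7}$$

Label propagation improves the error to $O(1/\Gamma)$. Let $M_i\triangleq\{v:0.5\le g_i(v)\le0.8\}$.

**Lemma 4.7.** *The $g_i$ are well defined, nonnegative, and sum to $1$. For every $i$, we have $g_i\ge0.9$ on at least $3/4$ of the volume of $C_i$, and*
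$$\mathcal E_G(g_i)\le42\lambda_k\mathrm{vol}(C_i),\qquad\mathrm{vol}(M_i)=O(\mathrm{vol}(C_i)/\Gamma).$$

**Lemma 4.8.** *The output sets are disjoint and nonempty, and satisfy Parts 1 and 2 of Theorem 3.1.*

**Lemma 4.9.** *Let $\mathcal A=\{A_i\}_{i=1}^k$ and $\{S_i\}_{i=1}^k$ be families of disjoint nonempty sets. Suppose $\|(I-Q_{\mathcal A})\chi_{S_i}\|^2\le\beta\,\mathrm{vol}(S_i)$ for all $i$, where $\beta\le1/4$. Then after relabelling $\mathrm{vol}(A_i\triangle S_i)\le6\beta\,\mathrm{vol}(S_i)$ for all $i$.*

For the sets in Part 3, we have $\|(I-P)\chi_{S_i}\|^2\le(\phi/\lambda_{k+1})\mathrm{vol}(S_i)$, and $\lambda_k\le2\phi$ by Lemma 2.2. By Part 1 and the triangle inequality, Lemma 4.9 applies with $\beta=O(\phi/\lambda_{k+1})$. This proves Part 3.

### 4.4 Running Time Analysis

Every nonzero eigenvalue is at least $n^{-O(1)}$, so $O(\log n)$ scales suffice. The cells are disjoint, so $Q$ can be applied in $O(n)$ time and $R$ in $\tilde O(n)$ time. Forming the pieces examines each edge of $K$ at most twice. The last two steps of a round work on disjoint pieces. Hence a round takes $\tilde O(n)$ time.

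Label propagation solves $O(\log n)$ systems, which are symmetric diagonally dominant after multiplication by $D$. Rounding evaluates only $\hat g_{i(v)}(v)$ at each $v$, and sweeps disjoint sets. The total time is $\tilde O(m)$, which completes the proof of Theorem 3.1.

## 5 The Critical Ratio

This section proves Theorem 3.3. The key fact is that a nonnegative embedding can be rounded without a logarithmic loss. It is proved in Appendix C.

**Lemma 5.1.** *Let $\{\Psi_z\}$ be finitely many nonnegative functions with $\sum_z\langle\Psi_z,y\rangle^2\le\|y\|^2$ for all $y$. Suppose $\sum_z\|\Psi_z\|^2=h>0$ and $\sum_z\mathcal E_G(\Psi_z)\le\kappa h$, where $\kappa>0$. Then $G$ has at least $h/24$ disjoint sets of conductance at most $96\sqrt\kappa$.*

### 5.1 Ratios Above 2

If $\lambda_k=0$, the connected components suffice. Otherwise put $\Lambda=(2+\varepsilon)\lambda_k$. Let $\Pi$ be the projection onto the eigenfunctions with eigenvalue below $\Lambda$. Its rank is at most $N$.

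Lemma 4.1 with $X=F$ gives $\mathrm{tr}B=k$ and $\mathrm{tr}(\mathcal L_GB)\le2k\lambda_k$. Since $I-\Pi\preceq\mathcal L_G/\Lambda$,
$$\mathrm{tr}(\Pi B)\ge k-\frac{2k}{2+\varepsilon}\ge\frac{\varepsilon k}3 .$$
By Cauchy–Schwarz, $\|\Pi B\|_{\mathrm F}^2\ge\varepsilon^2k^2/(9N)$.

Let $h(t)\triangleq\|e^{-t\mathcal L_G}B\|_{\mathrm F}^2$. This function is nonincreasing, and
$$h(0)\le k,\qquad h(1/\Lambda)\ge e^{-2}\|\Pi B\|_{\mathrm F}^2\ge\frac{\varepsilon^2k^2}{70N}.$$
By the mean value theorem for $\ln h$, some $t\in(0,1/\Lambda)$ satisfies
$$-h'(t)\le h(t)\cdot\Lambda\ln\frac{70N}{\varepsilon^2k}.$$

For $z\in V$, let $\Psi_z\triangleq e^{-t\mathcal L_G}B\chi_{\{z\}}/\sqrt{d(z)}$. Both operators are contractions with nonnegative entries. Hence the $\Psi_z$ satisfy the first hypothesis of Lemma 5.1. Also $\sum_z\|\Psi_z\|^2=h(t)\ge\varepsilon^2k^2/(70N)$ and $\sum_z\mathcal E_G(\Psi_z)=-h'(t)/2$. Lemma 5.1 gives the first claim of Theorem 3.3.

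### 5.2 Ratios Below 2

We use the noisy hypercube, the standard tight example for the higher-order Cheeger inequality (Lee et al., 2014). Let $V=\{\pm1\}^{k-1}$, $\alpha=1-1/\ln k$, and $w(x,y)=\prod_i(1+\alpha x_iy_i)/2$. The eigenvalues are $1-\alpha^j$ with multiplicity $\binom{k-1}j$. Hence $\lambda_k=1/\ln k$ and $\Gamma(k)=1+\alpha$.

By the small-set expansion theorem (O'Donnell, 2014, Chapter 9), a set of density $\sigma$ has conductance at least $1-\sigma^{(1-\alpha)/(1+\alpha)}$. Among $\lceil\sqrt k\rceil$ disjoint sets, one has density at most $k^{-1/2}$. Its conductance is at least $1-e^{-1/4}>\frac15=\frac15\sqrt{\lambda_k\ln k}$. This proves the second claim.

## References

Anonymous. Faster spectral clustering with approximation guarantee. Under review at *ICLR*, 2027.

S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. *FOCS*, 2010.

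S. Arora, S. Khot, A. Kolla, D. Steurer, M. Tulsiani, and N. Vishnoi. Unique games on expanding constraint graphs are easy. *STOC*, 2008.

A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 2004.

E. B. Davies. Metastable states of symmetric Markov semigroups II. *J. London Math. Soc.*, 1982.

D. Durfee, R. Kyng, J. Peebles, A. Rao, and S. Sachdeva. Sampling random spanning trees faster than matrix multiplication. *STOC*, 2017.

W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.

T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, and L. Trevisan. Improved Cheeger's inequality. *STOC*, 2013.

J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM*, 2014.

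J. Li and D. Panigrahi. Deterministic min-cut in poly-logarithmic max-flows. *FOCS*, 2020.

Y. Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369, 2026.

A. Louis, P. Raghavendra, P. Tetali, and S. Vempala. Many sparse cuts via higher eigenvalues. *STOC*, 2012.

P. Macgregor. Fast and simple spectral clustering in theory and practice. *NeurIPS*, 2023.

P. Macgregor and H. Sun. A tighter analysis of spectral clustering, and beyond. *ICML*, 2022.

A. Ng, M. Jordan, and Y. Weiss. On spectral clustering: Analysis and an algorithm. *NIPS*, 2001.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

S. Oveis Gharan and L. Trevisan. Partitioning into expanders. *SODA*, 2014.

R. Peng, H. Sun, and L. Zanetti. Partitioning well-clustered graphs: Spectral clustering works! *SIAM J. Comput.*, 2017.

A. K. Sinop. How to round subspaces: A new spectral clustering algorithm. *SODA*, 2016.

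D. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.

H. Sun, Y. Zhang, and Y. Zhou. Faster cluster decomposition with stronger bi-criteria guarantee. arXiv:2611.06008, 2026.

U. Von Luxburg. A tutorial on spectral clustering. *Statistics and Computing*, 2007.

X. Zhu, Z. Ghahramani, and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. *ICML*, 2003.

## A Omitted Details from Sections 2 and 3

*Proof of Lemma 2.3.* Attach to each $u$ a new vertex by an edge of weight $\tau d(u)$. The Schur complement of the resulting combinatorial Laplacian onto the new vertices is
$$\tau D-\tau^2D(D-A+\tau D)^{-1}D=\tau D\mathcal L_{G_\tau}.$$
Approximate it within $e^{\pm\delta/2}$ in each connected component, and multiply by $e^{-\delta/2}/\tau$. The result $K$ satisfies both inequalities. The weight leaving $u$ is $\mathcal E_K(\chi_{\{u\}})\le d(u)$ by (2), so loops bring the degrees up to $d$. □

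**Optimality of Theorem 3.1.** Fix $\alpha\in(0,1)$. Take a star with $k\ge2$ unit edges, and put a loop of weight $1/\alpha-1$ at each leaf. Then $\lambda_2=\dots=\lambda_k=\alpha$ and $\lambda_{k+1}=1+\alpha$. Since $\rho_G(k)\ge\lambda_k/2$, Part 2 is tight.

The last eigenspace is spanned by the function $f$ equal to $1$ at the hub and $-\alpha$ at the leaves. We have $\|f\|^2=k(1+\alpha)$. Every family $\mathcal A$ of $k$ disjoint nonempty sets satisfies $\|P-Q_{\mathcal A}\|^2=\|Q_{\mathcal A}f\|^2/\|f\|^2$.

If the hub is unassigned, this ratio is $\alpha/(1+\alpha)$. Otherwise the hub shares its set with at most one leaf, and the ratio is at least
$$\frac{(k-1)^2}{(k+1/\alpha)\,k(1+\alpha)}\ge\frac{k}{8(k+1/\alpha)}.$$
Both values are $\Omega(\alpha)$, so Part 1 is tight. When $k\ge1/\alpha$, every partition has error at least $1/16$, however large the gap.

## B Omitted Details from Section 4

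We analyze the algorithm with each call to a tool of Section 2.4 conditioned to succeed. This changes the distribution of a run by at most $n^{-10}$.

### B.1 Proof of Lemma 4.1

The kernel $\langle Z(u),Z(v)\rangle=\|X(u)\|\|X(v)\|c_{uv}^2$ is nonnegative and positive semidefinite. The diagonal entry of $B$ at $u$ is $\mu(u)$. By (5), the function $y(u)=\|X(u)\|$ satisfies $By\le y$ pointwise. It is positive wherever $B$ has a nonzero row, so the Schur test gives $\|B\|\le1$.

The operator $B$ is the sum of the operators $y\mapsto\langle Z_j,y\rangle Z_j$ over the coordinates $Z_j$ of $Z$. Hence $\mathrm{tr}(\mathcal L_KB)=\mathcal E_K(Z)$. Finally, let $a=\|X(u)\|$, $b=\|X(v)\|$ and $c=c_{uv}$. Then
$$\|Z(u)-Z(v)\|^2=(a-b)^2+2ab(1-c^2)\le(a-b)^2+4ab(1-c)\le2\|X(u)-X(v)\|^2.\qquad\square$$

### B.2 Proof of Lemma 4.2

By (6) and Lemma 2.3, $T$ has $k$ eigenvalues that are at least $1-\delta$, and at most $k+s$ eigenvalues above $2\delta$. The span of its top $k$ eigenfunctions meets the range of $I-Q$ in dimension at least $k-r=p-s$. This gives the lower bound on $\sigma_j$.

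Let $\Pi$ project onto the top $k+s$ eigenfunctions of $T$. For $x$ in the range of $Q$, Lemma 2.2 gives
$$\|(I-\Pi)x\|^2\le\frac{\mathcal E_K(x)}{1-2\delta}\le0.03\|x\|^2.$$
So $Q\Pi Q$ has $r$ eigenvalues that are at least $0.97$, and so does $\Pi Q\Pi$. Hence $r\le k+s$, and $\Pi(I-Q)\Pi$ has at most $p$ eigenvalues above $0.03$.

The operator $(I-Q)\Pi(I-Q)$ has the same nonzero eigenvalues as $\Pi(I-Q)\Pi$. Since $T\preceq\Pi+2\delta I$, we get $\sigma_j\le0.03+2\delta\le1/20$ for $j>p$. □

### B.3 Proof of Lemma 4.3

Note that $p\ge1$ and $s<\delta p$.

*1. Mass and energy.* We have $\mu(V)=\sum_j\varphi(\sigma_j)^2$ and $\mathcal E_K(X)=\sum_j\varphi(\sigma_j)^2(1-\sigma_j)$. Lemma 4.2 gives
$$(1-2\delta)p\le\mu(V)\le2p,\qquad\mathcal E_K(X)\le2\delta p+\delta\le3\delta p.$$
Every coordinate of $X$ lies in the range of $I-Q$, so it has mean zero on every cell. Summing (3) over cells and coordinates gives $\mu(U)\le20\mathcal E_K(X)\le60\delta p$.

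*2. The square returns to the same space.* Let $P'$ project onto the eigenfunctions of $\sigma_1,\dots,\sigma_p$, and let $W$ project onto the last $s$ of them. By Lemma 4.2,
$$P'\preceq R^2+\delta I+W,\qquad T'\preceq P'+I/20,\qquad I-Q-P'\preceq2(I-Q)\mathcal L_K(I-Q).\tag{8}$$
Let $Z$ and $B$ be as in Lemma 4.1. The range of $Q$ consists of functions supported on $U$, so $\mathrm{tr}(QB)\le\mu(U)\le60\delta p$. Using $\mathcal L_K\preceq I$, we get
$$\mathrm{tr}((I-Q-P')B)\le2\mathcal E_K(Z-QZ)\le4\mathcal E_K(Z)+4\,\mathrm{tr}(QB)\le264\delta p.$$
Moreover, $\mathrm{tr}(WB)\le s\le\delta p$ and $\delta\,\mathrm{tr}B\le2\delta p$. The first inequality in (8) now gives
$$\sum_{u,v}\mu(u)\mu(v)c_{uv}^3=\mathrm{tr}(R^2B)\ge\mu(V)-330\delta p.\tag{9}$$
The equality holds because $R^2$ has kernel $\langle X(u),X(v)\rangle$.

*3. Most of the mass is heavy.* Let $e(u)\triangleq1-\sum_v\mu(v)c_{uv}^3$. By (5), $e(u)\ge0$. By (9), $\sum_u\mu(u)e(u)\le330\delta p$.

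Fix $u$, and let $a$ be the contribution of $\mathrm{Ball}(u,\theta)$ to the sum in (5). Outside this ball, $c_{uv}^3\le(1-\theta^2/2)c_{uv}^2$. Hence
$$e(u)\ge1-a-(1-\theta^2/2)(1-a)=(1-a)\theta^2/2 .$$
If $u$ is not heavy, then $a<1/2$ and $e(u)\ge\theta^2/4$. The heavy vertices therefore have mass at least $(1-2\delta-1320\delta/\theta^2)p\ge p/2$. □

### B.4 Proof of Lemma 4.4

*1. Localized functions.* Choose a maximal set $z_1,\dots,z_q$ of heavy vertices at pairwise distance greater than $4\theta$. The balls of radius $4\theta$ around them cover the heavy vertices, and each has mass at most $2$. So $q\ge p/4$. The balls $\mathrm{Ball}(z_j,2\theta)$ are disjoint. Define
$$x_j(v)\triangleq\|X(v)\|\cdot\min\{1,(2-\mathrm{dist}(v,z_j)/\theta)_+\},\qquad y_j\triangleq x_j\chi_{V\setminus U}.$$
By (1), $|x_j(u)-x_j(v)|\le(1+2/\theta)\|X(u)-X(v)\|$. Each edge meets the supports of at most two $x_j$. Since $\mathcal L_K\preceq I$, Lemma 4.3 gives
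$$\sum_j\mathcal E_K(y_j)\le2\sum_j\mathcal E_K(x_j)+2\mu(U)\le\big(12(1+2/\theta)^2+120\big)\delta p.$$
Also $\|y_j\|^2\ge1/2-\mu(U\cap\mathrm{Ball}(z_j,\theta))$, and the subtracted terms sum to at most $60\delta p$. For small $\delta$, at least $p/8$ indices therefore satisfy $\|y_j\|^2\ge1/4$ and $\mathcal E_K(y_j)\le\eta/8$. We keep only these indices.

Split the support of $y_j$ into the connected components of the subgraph of $K$ that it induces. Both energy and squared norm add over the restrictions of $y_j$ to these components. Call a component *good* if its restriction $y$ satisfies $\mathcal E_K(y)\le\eta\|y\|^2$. The other components carry squared norm at most $1/8$. So the union $Y_j$ of the good components has $\mu(Y_j)\ge1/8$.

*2. Capturing a good component.* A piece with centre $u$ lies in $\mathrm{Ball}(u,6\theta)$. Hence any piece meeting $Y_j$ has its centre in $\mathrm{Ball}(z_j,8\theta)$.

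The clocks in this ball have total rate at most $4$, and those in $Y_j$ have total rate at least $1/16$. With probability at least $1/64$, the first clock in the ball belongs to some $u\in Y_j$. At that moment all of $Y_j$ is free. Since $Y_j$ has diameter at most $4\theta$, the piece of $u$ contains the good component of $u$.

Different indices $j$ give different centres. So in expectation at least $p/512$ pieces contain a good component.

*3. Conductance.* In such a piece, the power method returns $x$ with $\mathcal E_K(x)\le2\eta\|x\|^2$. By Lemma 2.1, the sweep set has conductance at most $2\sqrt\eta\le1/150$.

Deleting a vertex $v$ during trimming lowers the cut value by at least $d(v)/3$. So at most $1/50$ of the volume is deleted. The final set $S$ is nonempty and has $\Phi_K(S)\le1/100$.

*4. The inner gap.* After trimming,
$$\mathcal L_{K[S]}=I-T_S-\mathrm{diag}\big(w_K(v,V\setminus S)/d(v)\big)\succeq I/3-T_S.$$
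Since $S$ is disjoint from $U$, we have $T_S=T'_S$. By (8),
$$T_S\preceq(R^2)_S+0.06\,I+W_S.$$

The operator $(R^2)_S$ has the same nonzero eigenvalues as $\sum_{v\in S}\mu(v)\bar X(v)\otimes\bar X(v)$. The second largest is at most the trace of the latter on the orthogonal complement of $\bar X(u)$, where $u$ is the centre of the piece. This trace is
$$\sum_{v\in S}\mu(v)(1-c_{uv}^2)\le2(6\theta)^2\le0.01 .$$

If $|S|>1$ and $\mathrm{tr}W_S\le1/10$, then $\lambda_2(\mathcal L_{K[S]})\ge1/3-0.17>3/20$, and $S$ passes the test. The sets are disjoint and $\mathrm{tr}W=s$, so at most $10s\le10\delta p$ of them have $\mathrm{tr}W_S>1/10$. The expected number of new cells is at least $p/512-10\delta p\ge p/1000$. □

### B.5 Proof of Lemma 4.6

Let $\tau^*$ be the power of two in $(\delta\lambda_{k+1}/2,\delta\lambda_{k+1}]$. If $C\ge2/\delta^2$, then $\tau^*$ satisfies (6) with $s=0$. By Corollary 4.5 and Lemma 4.2, it yields $k$ cells and $\|T'\|\le1/20$. Power-method estimates never exceed the norm, so $\tau^*$ qualifies. Hence $\tau\ge\tau^*$.

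At the chosen scale, $\|T'\|\le1/2$. So $\mathcal E_{G_\tau}(x)\ge\mathcal E_K(x)\ge\|x\|^2/2$ on a subspace of codimension $k$. By the min-max principle, $\lambda_{k+1}/(\lambda_{k+1}+\tau)\ge1/2$. This gives both $\tau\le\lambda_{k+1}$ and (7).

For $x$ in the range of $Q$, (7) and Lemma 2.2 give $\|(I-P)x\|^2\le0.04\|x\|^2/(1-\delta)\le\|x\|^2/20$. Since $P$ and $Q$ have equal rank, the lemma follows. □

### B.6 Proof of Lemma 4.7

Form $G^+$ by adding terminals $t_1,\dots,t_k$ to $G$, and joining $t_j$ to each $v\in C_j$ with weight $\tau d(v)$. The indicator of each component of $G$ lies in the range of $P$, and $\|P-Q\|<1$. So every component meets $U$.

Equation (4) says that $g_i$ is the harmonic function on $G^+$ equal to $1$ at $t_i$ and $0$ at the other terminals. It is therefore unique, and it minimizes $\mathcal E_{G^+}$ subject to these values. By the maximum principle, $g_i\ge0$ and $\sum_ig_i=1$.

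*Energy.* Since $\|P-Q\|^2\le1/20$, there is an $x$ in the range of $P$ with $Qx=\chi_{C_i}$ and $\|x\|^2\le2\,\mathrm{vol}(C_i)$. Its mean on each cell $C_j$ equals $g_i(t_j)$. Extend $x$ by these terminal values. By (3) and (2),
$$\mathcal E_{G^+}(g_i)\le\mathcal E_{G^+}(x)\le\mathcal E_G(x)+20\tau\mathcal E_K(x)\le21\mathcal E_G(x)\le42\lambda_k\mathrm{vol}(C_i).\tag{10}$$
In particular, $\tau\sum_{v\in C_i}d(v)(1-g_i(v))^2\le42\lambda_k\mathrm{vol}(C_i)$. So $g_i<0.9$ on at most a $4200\lambda_k/\tau$ fraction of the volume of $C_i$. This fraction is at most $1/4$ for large $C$.

*The transition region.* Let $y\triangleq(\min\{g_i-0.4,\ 0.9-g_i\})_+$. If $g_j(v)\ge0.9$ for some $j$, then $g_i(v)\ge0.9$ or $g_i(v)\le0.1$, so $y(v)=0$. The support of $y$ thus contains at most a quarter of the volume of every cell.

Cauchy–Schwarz on each cell gives $\|Qy\|\le\|y\|/2$. Hence $\|Py\|^2\le(1/2+1/\sqrt{20})^2\|y\|^2\le2\|y\|^2/3$, and so
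$$\lambda_{k+1}\|y\|^2/3\le\mathcal E_G(y)\le\mathcal E_G(g_i).$$
Since $y\ge0.1$ on $M_i$, we obtain $\mathrm{vol}(M_i)\le300\,\mathcal E_G(g_i)/\lambda_{k+1}=O(\mathrm{vol}(C_i)/\Gamma)$. □

### B.7 Proof of Lemma 4.8

Fix $i$, and write $g=g_i$ and $\psi=\hat g_i-g_i=\sum_{j\ne i}\langle\omega_i,\omega_j\rangle g_j$. Then $|\psi|\le1/100$. If $g(v)>1/2$, then $i(v)=i$. Therefore, for $t\in[0.6,0.7]$,
$$\{g>0.8\}\subseteq A_i(t)=\{\hat g_i>t\}\subseteq\{g>0.5\}.\tag{11}$$
The output sets are thus disjoint, and $\mathrm{vol}(A_i)\ge\frac34\mathrm{vol}(C_i)$.

*Part 1.* Let $y$ be $(g-0.5)/0.3$ truncated to $[0,1]$. By (11), $|\chi_{A_i}-y|\le\chi_{M_i}$. Using (2) and Lemmas 4.6 and 4.7,
$$\mathcal E_{G_\tau}(\chi_{A_i})\le2\mathcal E_G(y)/\tau+2\,\mathrm{vol}(M_i)=O(\mathrm{vol}(A_i)/\Gamma).$$
So every $A_i$ has conductance $O(1/\Gamma)$ in $G_\tau$. Lemma 2.2 for $G_\tau$, together with (7), gives $\|(I-P)Q_{\mathcal A}\|^2=O(1/\Gamma)$.

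*Part 2.* Let $E_i$ be the set of edges $\{u,v\}$ of $G$ with $g(u)>0.5$ and $g(v)\le0.8$. By (11), it contains the boundary of every $A_i(t)$. Each of its edges either touches $M_i$ or has $g(u)-g(v)\ge0.3$. Since $\lambda_{k+1}\le2$,
$$w(E_i)\le\mathrm{vol}(M_i)+12\mathcal E_G(g)=O(\mathrm{vol}(C_i)/\Gamma).\tag{12}$$

We next bound the energy of $\psi$ on $E_i$. Write $\nabla x=x(u)-x(v)$. On each edge of $G^+$,
$$(\nabla(g\psi))^2=\nabla\psi\cdot\nabla(g^2\psi)+\psi(u)\psi(v)(\nabla g)^2.$$
The function $\psi$ is harmonic on $V$, and $g^2\psi$ vanishes at every terminal. So the first term on the right has weighted sum zero, and $\mathcal E_{G^+}(g\psi)\le\mathcal E_{G^+}(g)$.

On $E_i$ we have $g(u)>1/2$ and $g(u)\nabla\psi=\nabla(g\psi)-\psi(v)\nabla g$. Together with (10), this gives
$$\sum_{E_i}w\,(\nabla\hat g_i)^2=O(\mathcal E_{G^+}(g))=O(\lambda_k\mathrm{vol}(C_i)).\tag{13}$$
Averaging over $t\in[0.6,0.7]$ and applying Cauchy–Schwarz with (12) and (13), we get
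$$w(A_i,V\setminus A_i)\le10\sum_{E_i}w\,|\nabla\hat g_i|=O\big(\sqrt{\lambda_k/\Gamma}\big)\,\mathrm{vol}(C_i).$$
Since $\sqrt{\lambda_k/\Gamma}=\lambda_k/\sqrt{\lambda_{k+1}}$, Part 2 follows.

*Solver error.* Suppose the computed values have error $\zeta\le1/100$. Decoding remains correct wherever the computed $\hat g_i$ exceeds $0.6$, so (11) still holds. The cut bound grows by $O(\zeta\,\mathrm{vol}(G))$. This is negligible for a suitable $\zeta=n^{-O(1)}$, because $\lambda_k\ge n^{-O(1)}$. □

### B.8 Proof of Lemma 4.9

Fix $S=S_i$, and put $a_j=\mathrm{vol}(S\cap A_j)/\mathrm{vol}(S)$ and $b_j=\mathrm{vol}(S\cap A_j)/\mathrm{vol}(A_j)$. The hypothesis says that $\sum_ja_jb_j\ge1-\beta$. Also $\sum_ja_j\le1$.

Say that $S$ *owns* $A_j$ if $b_j>1/2$. The sets not owned by $S$ contribute at most $\sum_ja_j(1-b_j)\le\beta$ to $\sum_ja_jb_j$. The owned sets therefore contribute at least $1-2\beta>0$.

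Thus each of the $k$ sets $S_i$ owns some $A_j$, and no $A_j$ has two owners. So each $S_i$ owns exactly one set, and for this set $a_j,b_j\ge1-2\beta$. It follows that $\mathrm{vol}(S\setminus A_j)\le2\beta\,\mathrm{vol}(S)$ and $\mathrm{vol}(A_j\setminus S)\le2\beta\,\mathrm{vol}(A_j)\le4\beta\,\mathrm{vol}(S)$. □

### B.9 Proof of Theorem 3.2

If $\lambda_k=0$, take the connected components. Otherwise $\tau=\lambda_k/\delta$ satisfies (6), and Corollary 4.5 gives at least $k-s/\delta$ cells.

Let $h_i\triangleq\tau(\mathcal L_G+\tau I)^{-1}\chi_{C_i}$. These functions are nonnegative and sum to at most $1$. So the functions $y_i\triangleq(h_i-1/2)_+$ have disjoint supports.

We have $\|h_i-\chi_{C_i}\|^2\le\mathcal E_{G_\tau}(\chi_{C_i})\le\mathrm{vol}(C_i)/50$. Since $|y_i-\chi_{C_i}/2|\le|h_i-\chi_{C_i}|$, it follows that $\|y_i\|^2\ge\mathrm{vol}(C_i)/9$.

Since $\lambda\tau^2/(\lambda+\tau)^2\le\tau$ for $\lambda\ge0$, we also have $\mathcal E_G(y_i)\le\mathcal E_G(h_i)\le\tau\,\mathrm{vol}(C_i)$. Lemma 2.1 now gives disjoint sets of conductance at most $\sqrt{18\tau}=O(\sqrt{\lambda_k})$. □

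## C Omitted Details from Section 5

*Proof of Lemma 5.1.* Let $\Psi(u)\triangleq(\Psi_z(u))_z$ and $\nu(u)\triangleq d(u)\|\Psi(u)\|^2$, so that $\nu(V)=h$.

*1. A random partition.* Draw an infinite sequence of independent pairs $(z,t)$, with $z$ a uniform index and $t$ uniform in $[0,1]$. Assign each $u$ with $\Psi(u)\ne0$ to the first pair satisfying $\bar\Psi_z(u)^2>t$. Two such vertices $u,v$ lie in the same part with probability
$$\frac{\sum_z\min\{\bar\Psi_z(u)^2,\bar\Psi_z(v)^2\}}{\sum_z\max\{\bar\Psi_z(u)^2,\bar\Psi_z(v)^2\}}.$$
The denominator is at least $1$, and the coordinates are nonnegative. Hence this probability is at most $\langle\bar\Psi(u),\bar\Psi(v)\rangle$. The probability that $u$ and $v$ are separated is at most
$$\sum_z|\bar\Psi_z(u)^2-\bar\Psi_z(v)^2|\le2\|\bar\Psi(u)-\bar\Psi(v)\|.$$

*2. The parts are light.* Let $y(u)=\|\Psi(u)\|$. Summing over the parts $Y$,
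$$\mathbb E\sum_Y\nu(Y)^2\le\Big\|\sum_u\nu(u)\bar\Psi(u)\Big\|^2=\sum_z\langle\Psi_z,y\rangle^2\le\|y\|^2=h.$$

*3. The boundaries are small.* Let $b(Y)\triangleq\sum_{\{u,v\}}w(u,v)|\nabla(y^2\chi_Y)|$. Integrating over thresholds shows that some nonempty level set of $y^2\chi_Y$, contained in $Y$, has conductance at most $b(Y)/\nu(Y)$.

Consider an edge with $y(u)\ge y(v)$. Per unit of weight, it contributes $y(u)^2-y(v)^2$ to $\sum_Yb(Y)$, and a further $2y(v)^2$ if its ends are separated. By (1), its expected contribution is at most $5(y(u)+y(v))\|\Psi(u)-\Psi(v)\|$. Cauchy–Schwarz gives
$$\mathbb E\sum_Yb(Y)\le5\sqrt{2h}\sqrt{\kappa h}\le8h\sqrt\kappa .$$

*4. Counting.* By Markov's inequality, some partition has both $\sum_Y\nu(Y)^2\le3h$ and $\sum_Yb(Y)\le24h\sqrt\kappa$. Its parts with $\nu(Y)>12$ have total mass at most $h/4$. So do its parts with $b(Y)>96\sqrt\kappa\,\nu(Y)$. The remaining parts have total mass at least $h/2$, so there are at least $h/24$ of them. Each contains a set of conductance at most $96\sqrt\kappa$. □
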